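# Coding Theorems for Information-Theoretic Privacy with Adaptive Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block privacy filters for a finite-alphabet pair $(X,Y)$ when each private letter may depend on the earlier observations, and the rule that chooses the letters must be hidden. Utility is the information released about an i.i.d. reference source. For every $\alpha\in(1,\infty]$ we find single-letter formulas for the best utility at a given rate of maximal $\alpha$-leakage, for both deterministic and randomized filters. For $\alpha=\infty$ and leakage rate zero, the answer is the perfect-privacy value $g_0(X;Y)$ of the rate-privacy function. If $P_{Y|X}$ has positive entries and $g_0>0$, a deterministic sequential filter generates any finite distribution $\mu$, with no leakage, from $H(\mu)/g_0+O(1)$ observations on average, and this is optimal. We also determine the optimal deterministic condensing rate of every generalized Santha–Vazirani source, in Rényi entropy of each order $\alpha>1$.

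## I. Introduction

Consider a user whose private state $X$ influences a record $Y$ kept by an online service. The service collects many such records and wants to publish as much about them as it can. The user also sees her earlier records and reacts to them, so her next state may depend on them. What is personal about her is the rule by which she reacts. How much can the service publish while keeping this rule hidden?

For a single record, Asoodeh, Alajaji and Linder [1] introduced the *rate-privacy function*

$$g_\epsilon(X;Y):=\max\{I(Y;V):\ X\to Y\to V,\ I(X;V)\le\epsilon\},$$

whose dual form is the privacy funnel [2]. Its value $g_0$ at perfect privacy is positive exactly under the weak independence condition of Berger and Yeung [3]; see [1], [4]. Rassouli and Gündüz [5] expressed $g_0$ as a linear program, and Coban et al. [6] studied when it equals $H(Y|X)$. It was also shown in [1] that $g_0=0$ for dependent binary pairs, although a deterministic filter applied to many observations of one fixed secret can have positive rate and vanishing leakage.

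This contrast raises the question of what $g_0$ says about filters that act on long blocks. For i.i.d. pairs, privacy amplification [7] attains the rate $H(Y|X)$ with vanishing leakage even when $g_0=0$. The closest operational results we know are the link between $g_\epsilon$ and dependence dilution in [8], and the work of Li and El Gamal [9], who recover the privacy funnel from the rate region of a source coding network with causal side information. We show that $g_0$ is the capacity of a block privacy filter once the secret can react to the observations.

In our model the observations form a *generalized Santha–Vazirani source* [10], [11]. Beigi, Etesami and Gohari [11] and Beigi, Bogdanov, Etesami and Guo [12] characterized when nearly fair bits can be extracted from such a source deterministically. In the favorable case, [12] extracts $m$ bits with error $\eta$ from $O(m+\log(1/\eta))$ samples, without identifying the optimal constant. The min-entropy rate of the binary source cannot be raised by a deterministic map (see [13]), while condensing is possible for Chor–Goldreich sources if a total variation error is allowed [14], [15]. To our knowledge, the optimal rates for exact generation and for condensing in Rényi entropy were not known.

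Section II defines the model, with privacy measured by maximal $\alpha$-leakage [16], [17]. Section III determines the asymptotic privacy-utility tradeoff for all finite alphabets and all $\alpha>1$. Its main ingredient is a covering lemma on trees that handles all of the doubly exponentially many rules at once. Section IV shows, for channels with positive entries, that $g_0$ is the optimal rate of exact generation in the sense of Elias [18] and Knuth and Yao [19]. Section V removes the reference distribution and gives the formula for condensers.

## II. Problem Formulation

Let $P_{XY}$ have positive marginals on finite alphabets $\mathcal X$ and $\mathcal Y$, with $k:=|\mathcal Y|\ge2$. Write $W=P_{Y|X}$ and $W_x=W(\cdot|x)$, and let $E_x$ denote expectation under $W_x$. Logarithms are natural, and $[M]=\{1,\dots,M\}$.

**Definition 1.** A *policy* $\sigma$ assigns a letter of $\mathcal X$ to every finite string over $\mathcal Y$. It generates observations with law

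$$P_\sigma(y^n)=\prod_{t=1}^nW\big(y_t\,|\,\sigma(y^{t-1})\big).$$

Constant policies give the multi-letter model of [1]. Policies that depend only on time are called *open-loop*. The *reference law*, under which the pairs $(X_t,Y_t)$ are i.i.d. with law $P_{XY}$, is a mixture of open-loop policies. The secret is $\sigma$, rather than the realized sequence $X^n$, because a policy may copy past observations into $X^n$.

For $\alpha\in(1,\infty]$, let $p=\alpha/(\alpha-1)$ be the conjugate exponent, with $p=1$ for $\alpha=\infty$. The Rényi entropy and divergence are

$$H_\alpha(P)=-p\log\|P\|_\alpha,\qquad D_\alpha(P\|Q)=p\log\|PQ^{-1/p}\|_\alpha .\tag{1}$$

A *filter* is a channel from $Y^n$ to a finite-valued $Z$. Its leakage is

$$\mathcal L_\alpha:=\min_{Q_Z}\max_\sigma D_\alpha(P_{Z|\sigma}\|Q_Z).$$

This is the maximal $\alpha$-leakage from $\sigma$ to $Z$ [17], [20]. In particular, $\mathcal L_\infty=\log\sum_z\max_\sigma P_{Z|\sigma}(z)$ is the maximal leakage [16].

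**Definition 2.** $G_\alpha(\epsilon)$ is the supremum of $\limsup_n\frac1nI(Y^n;Z)$, computed under the reference law, over sequences of filters with $\limsup_n\frac1n\mathcal L_\alpha\le\epsilon$. The same supremum over deterministic filters is $\tilde G_\alpha(\epsilon)$.

We now introduce the single-letter quantities. Let $\mathcal W$ be the convex hull of the rows $W_x$. For a distribution $q$ on $\mathcal Y$, and for any pair $(Y,V)$, put

$$\Delta(q):=\min_{w\in\mathcal W}D(q\|w),\qquad J(Y;V):=\sum_vP_V(v)\,\Delta(P_{Y|V=v}).$$

With $Y\sim P_Y$, define

$$\Gamma_\alpha(\epsilon):=\max\{I(Y;V):\ I(Y;V)-pJ(Y;V)\le\epsilon\}.$$

Finally, let

$$h_\alpha(Q):=\min_{Q_{XY}:\,Q_Y=Q}\big\{H_Q(Y|X)+p\,D(Q_{Y|X}\|W|Q_X)\big\},\qquad h_\alpha:=h_\alpha(P_Y).$$

### A. Properties of $\Delta$ and $J$

**1)** Let $\mathcal R=\{r:\mathcal Y\to[0,\infty):\ E_xr\le1\text{ for all }x\}$. Then

$$\Delta(q)=\max_{r\in\mathcal R}\sum_yq(y)\log r(y),\tag{2}$$

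and $\Delta$ is convex and continuous. This is the familiar duality for reverse information projections (see, e.g., [21]).

*Proof.* Let $w$ attain $\Delta(q)$, which is finite because $P_Y\in\mathcal W$. For $r\in\mathcal R$, Jensen's inequality gives $\sum q\log r-D(q\|w)\le\log\sum wr\le0$. Equality holds for $r=q/w$, taken to be zero off the support of $q$. This $r$ lies in $\mathcal R$, since the derivative of $D(q\|\cdot)$ at $w$ in the direction $W_x-w$ equals $1-E_xr$ and is nonnegative.

Restricting to strictly positive $r$ or $w$ changes neither the supremum nor the infimum. So $\Delta$ is both a supremum of linear functions and an infimum of continuous ones. ∎

**2)** For any fixed law of $Y$, the pairs $(I(Y;V),J(Y;V))$ form a compact convex set, and each is attained with $|\mathcal V|\le k+1$. Both coordinates are largest at $V=Y$. On fixed alphabets, $J$ is uniformly continuous in $P_{YV}$.

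*Proof.* Convexity follows by time sharing. The cardinality bound and compactness follow from the support lemma [22]. The remaining claims follow from the convexity and continuity of $\Delta$. ∎

**3)** If $X\to Y\to V$ and $(X,Y)\sim P_{XY}$, then

$$J(Y;V)\le I(Y;V)-I(X;V),$$

and $J(Y;V)=I(Y;V)$ if and only if $V$ is independent of $X$. Hence $\Gamma_\infty(0)=g_0(X;Y)$ and $\Gamma_\infty(\epsilon)\le g_\epsilon(X;Y)$.

*Proof.* By data processing, $\Delta(P_{Y|v})\le D(P_{XY|v}\|P_{X|v}\times W)$. The right side averages to $I(Y;V|X)=I(Y;V)-I(X;V)$. If $V$ is independent of $X$, then $r=P_{V|Y}(v|\cdot)/P_V(v)$ lies in $\mathcal R$, and (2) gives $\Delta(P_{Y|v})\ge D(P_{Y|v}\|P_Y)$. ∎

## III. A Single-Letter Formula for the Tradeoff

### A. A Bound for Every Filter

The first lemma measures how far a policy can steer a filter toward a chosen output.

**Lemma 1.** *Let $Y^n$ be i.i.d. with any law $Q$, and let $Z$ be the output of any filter. Put $m(z)=\max_\sigma P_{Z|\sigma}(z)$. There is a pair $(Y,V)$ with $Y\sim Q$ such that*

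$$I(Y^n;Z)=nI(Y;V),\qquad E\log\frac{P_{Z|Y^n}(Z|Y^n)}{m(Z)}\le nJ(Y;V).$$

*Proof.* Set $m_n(z,y^n)=P_{Z|Y^n}(z|y^n)$ and

$$m_{t-1}(z,y^{t-1})=\max_x\sum_{y_t}W(y_t|x)\,m_t(z,y^t).$$

Backward induction gives $m_0=m$. Every letter has positive probability under some row of $W$, so all the $m_t(Z,Y^t)$ are positive almost surely.

Given $V_t=(Z,Y^{t-1})$, the ratio $m_t/m_{t-1}$ is a function of $Y_t$ that belongs to $\mathcal R$. By (2), $E\log(m_t/m_{t-1})\le J(Y_t;V_t)$. Also $I(Y^n;Z)=\sum_tI(Y_t;V_t)$. Sum over $t$ and take $Y=Y_U$, $V=(U,V_U)$, where $U$ is an independent uniform index in $[n]$. ∎

### B. Covering a Tree

The number of policies is doubly exponential in $n$, and we do not take a union bound over them. Instead, each output receives an independent random subtree, the union bound runs over sets of outputs, and the policies are handled by backward induction. The use of $\ell_\alpha$ norms against an adaptive source also appears in the expander walks of [14].

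**Lemma 2.** *Let $n=LB$. For $j\in[B]$, let $T_j\subseteq\mathcal Y^L$. Let $C_j$ be a random subset of $T_j$, of fixed size $\theta_j|T_j|\ge1$, that contains each element with probability $\theta_j$. Put*

$$T=T_1\times\dots\times T_B,\qquad\theta=\prod_j\theta_j,\qquad\Lambda=\log(8k^n),\qquad M=\lceil\Lambda/\theta\rceil .$$

*There is a map $f:T\to[M]$, with $|f^{-1}(z)|\le\theta|T|$ for all $z$, that has the following property. Suppose that $\alpha\in(1,\infty]$ and $\gamma\in(0,1]$ satisfy*

$$\text{(a) }P_\sigma(C)^p\le\gamma,\qquad\text{(b) }\theta_jP_\sigma(T_j)^p\le\gamma,\qquad\text{(c) }\|P_\sigma\mathbf 1_{T_j}\|_\alpha^p\le\gamma$$

*for every $j$, every value $C$ of $C_j$ and every policy $\sigma$. Then, for every policy, $\nu_\sigma(z):=P_\sigma(f^{-1}(z))$ satisfies*

$$\|\nu_\sigma\|_\alpha\le(B+1)\,\Lambda\log(8M)\,\big(e^{4B}\gamma^{B-2}\big)^{1/p}.\tag{3}$$

*Proof.* **Construction.** Consider the tree whose nodes at depth $j$ are the elements of $T_1\times\dots\times T_j$. It has at most $2k^n$ nodes besides the root. For each node $u$ at depth $j<B$ and each label $z\in[M]$, draw an independent copy $C(z,u)$ of $C_{j+1}$. All labels are *alive* at the root. A label $z$ is alive at the child $ub$ if it is alive at $u$ and $b\in C(z,u)$.

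Each label is alive at exactly $\theta|T|$ leaves. The probability that some leaf has no live label is at most $k^n(1-\theta)^M\le1/8$.

Fix a nonempty $A\subseteq[M]$, and let $N(u)$ count the labels of $A$ alive at $u$. For $u$ at depth $j$, call the child $ub$ *heavy* if

$$N(ub)>\max\{e^4\theta_{j+1}N(u),\ \Lambda\}.$$

Let $s(u)$ be the largest value of $N$ at a heavy child of $u$, with $s(u)=0$ if there is none.

Reveal the random sets node by node, in order of depth. Given the sets revealed before $u$, each $N(ub)$ is binomial with mean $\theta_{j+1}N(u)$. For integers $i>e^4\theta_{j+1}N(u)$,

$$\Pr\{N(ub)\ge i\}\le\big(e\,\theta_{j+1}N(u)/i\big)^i\le e^{-3i}.$$

The conditional expectation of $e^{s(u)}$ is therefore at most

$$1+|T_{j+1}|\sum_{i>\Lambda}e^{-2i}\le1+|T_{j+1}|e^{-\Lambda}.$$

Multiplying over the nodes gives $E\exp\sum_us(u)\le\exp(2k^ne^{-\Lambda})<2$. By Markov's inequality, the bound

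$$\sum_us(u)\le|A|\log(8M)\tag{4}$$

fails with probability at most $2(8M)^{-|A|}$. These probabilities sum over all nonempty $A$ to at most $2/7$.

Since $1/8+2/7<1$, we can fix a realization in which every leaf has a live label and (4) holds for every $A$. Let $f$ send each leaf to one of its live labels. This choice involves neither $\alpha$ nor $\gamma$.

**Paths with no heavy node.** Fix $A$, and call a leaf *marked* if $N\ge1$ there. For $u$ at depth $j$, let $\phi(u)$ be the largest probability, over policies started at $u$, of reaching a marked leaf without visiting a heavy node after $u$. With $c=\Lambda\gamma^{-1/p}$, we claim that

$$\phi(u)\le c\,\big[N(u)(e^4\gamma)^{B-j}\big]^{1/p}.\tag{5}$$

This is clear at the leaves and when $N(u)=0$. Otherwise assume it for the children of $u$, and distinguish two cases.

If $e^4\theta_{j+1}N(u)\ge\Lambda$, every child that is not heavy has $N\le e^4\theta_{j+1}N(u)$. Thus

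$$\phi(u)\le\max_\sigma P_\sigma(T_{j+1})\cdot c\,\big[e^4\theta_{j+1}N(u)(e^4\gamma)^{B-j-1}\big]^{1/p},$$

and (b) gives (5).

If $e^4\theta_{j+1}N(u)<\Lambda$, such a child carries at most $\Lambda$ live labels of $A$. By (a), a given label survives each further block with conditional probability at most $\gamma^{1/p}$. Hence $\phi(u)\le\Lambda\gamma^{(B-j-1)/p}=c\gamma^{(B-j)/p}$, which again gives (5).

**The last heavy node.** Fix $\sigma$. By iterating (c), the probabilities $P_\sigma(u)$ of the nodes at depth $j$ have $\ell_\alpha$ norm at most $\gamma^{j/p}$. Consider the paths to marked leaves whose last heavy node is at depth $j+1$. By (5), Hölder's inequality and (4), their total probability is at most

$$\sum_{u\text{ at depth }j}P_\sigma(u)\,c\,\big[s(u)(e^4\gamma)^{B-j-1}\big]^{1/p}\le c\,\big[e^{4B}\gamma^{B-1}|A|\log(8M)\big]^{1/p}.$$

By (5) at the root, the same bound holds for the paths to marked leaves with no heavy node. Every leaf in $f^{-1}(A)$ is marked, so

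$$\nu_\sigma(A)\le\Theta|A|^{1/p},\qquad\Theta:=(B+1)\Lambda\big[e^{4B}\gamma^{B-2}\log(8M)\big]^{1/p}.$$

Taking $A$ to be the $i$ likeliest labels shows that the $i$th largest value of $\nu_\sigma$ is at most $\Theta i^{-1/\alpha}$. Therefore $\|\nu_\sigma\|_\alpha\le\Theta(1+\log M)^{1/\alpha}$, which implies (3). ∎

The sets needed in Lemma 2 are supplied by the method of types.

**Lemma 3.** *Let the law of $(Y,V)$ be a joint type of length $L$, with $|\mathcal V|\le k+1$ and $Y$-marginal $Q$. Let $T_Q$ be the type class of $Q$. Draw $v^L$ uniformly from the type class of $V$, and let $C\subseteq T_Q$ consist of the strings having the given joint type with $v^L$. Then $C$ has fixed size and contains each element of $T_Q$ with probability $|C|/|T_Q|=e^{-LI(Y;V)+O(\log L)}$. For every policy,*

$$P_\sigma(C)\le e^{-LJ(Y;V)},\qquad\|P_\sigma\mathbf 1_{T_Q}\|_\alpha^p\le e^{-Lh_\alpha(Q)+O(\log L)}.$$

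*The constants depend only on $\alpha$ and the alphabets.*

*Proof.* The claims about size follow from symmetry and the usual estimates for type classes [22].

Let $r_v$ attain (2) for $P_{Y|V=v}$. The product $\prod_tr_{v_t}(Y_t)$ has mean at most one under every policy, and it equals $e^{LJ(Y;V)}$ on $C$. This bounds $P_\sigma(C)$.

Next, group the strings of $T_Q$ by the joint type $Q_{XY}$ of $(\sigma(y^{t-1}),y_t)_{t\le L}$. Write $H=H_Q(Y|X)$ and $D=D(Q_{Y|X}\|W|Q_X)$. Each string in a group has probability $e^{-L(H+D)}$. If $\sigma$ were run over the channel $Q_{Y|X}$, each would have probability $e^{-LH}$, so the group has at most $e^{LH}$ strings. Its $\ell_\alpha$ norm is thus at most $e^{-L(H+pD)/p}$. There are polynomially many groups, and the triangle inequality finishes the proof. ∎

### C. Calculation of $\tilde G_\alpha$ and $G_\alpha$

**Theorem 1.** *For every $P_{XY}$ as in Section II and every $\epsilon\ge0$,*

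$$\begin{aligned}
\tilde G_\alpha(\epsilon)&=\min\{h_\alpha+\epsilon,\ \Gamma_\alpha(\epsilon)\},&&1<\alpha\le\infty,\\
G_\alpha(\epsilon)&=\min\{h_\alpha+\epsilon,\ H(Y)\},&&1<\alpha<\infty,\\
G_\infty(\epsilon)&=\tilde G_\infty(\epsilon)=\Gamma_\infty(\epsilon).
\end{aligned}$$

*In particular, $G_\infty(0)=\tilde G_\infty(0)=g_0(X;Y)$.*

*Proof.* **Converse.** Fix a filter, and let $Q_Z$ attain $\mathcal L_\alpha$. The variational formula for Rényi divergence [23] gives

$$D(P'\|Q_Z)\le D_\alpha(P\|Q_Z)+pD(P'\|P)$$

for all $P,P'$. Take any $Q_{XY}$ with $Q_Y=P_Y$. For each open-loop policy $x^n$, let $P$ and $P'$ be the laws of $Z$ when the channel is $W$ and $Q_{Y|X}$, respectively. Averaging over $x^n\sim Q_X^n$ and using data processing,

$$I(Y^n;Z)-nH_Q(Y|X)\le I_Q(X^n;Z)\le\mathcal L_\alpha+npD(Q_{Y|X}\|W|Q_X).$$

So every filter has $I(Y^n;Z)\le nh_\alpha+\mathcal L_\alpha$, and trivially $I(Y^n;Z)\le nH(Y)$.

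By (1), $m(z)^p\le e^{\mathcal L_\alpha}Q_Z(z)$. Apply Lemma 1 with $Q=P_Y$. For a deterministic filter it gives

$$nI(Y;V)=H(Z)\le-E\log Q_Z(Z)\le\mathcal L_\alpha+npJ(Y;V).$$

For any filter it gives

$$nI(Y;V)\le nJ(Y;V)+E\log\frac{m(Z)}{P_Z(Z)}\le nJ(Y;V)+\mathcal L_\infty .$$

Thus $I(Y^n;Z)\le n\Gamma_\alpha(\mathcal L_\alpha/n)$ if the filter is deterministic or if $\alpha=\infty$. The function $\Gamma_\alpha$ is nondecreasing, and it is right-continuous by compactness. All the upper bounds follow.

**Deterministic achievability.** The convex set in Property 2 contains $(0,0)$. By scaling a maximizer for $\Gamma_\alpha(\epsilon)$, we find $P_{V|Y}$ with $|\mathcal V|\le k+1$ whose values $I,J$ satisfy

$$I=\min\{h_\alpha+\epsilon,\Gamma_\alpha(\epsilon)\},\qquad I-pJ\le\epsilon .$$

Then $\kappa:=\min\{I,pJ,h_\alpha\}\ge I-\epsilon$. After discarding the last $O(\sqrt n)$ observations, we may take $L=B=\sqrt n$.

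Call a type $Q$ of length $L$ *typical* if $\|Q-P_Y\|_\infty\le L^{-1/4}$. For each typical $Q$, round $Q\times P_{V|Y}$ to a joint type with marginal $Q$, and take the sets of Lemma 3. They have density $e^{-LI+o(L)}$. The function $h_\alpha(\cdot)$ is lower semicontinuous, because its objective is lower semicontinuous on a compact set. Hence (a)–(c) hold with a common $\gamma=e^{-L\kappa+o(L)}\le1$.

Apply Lemma 2 to each sequence of $B$ typical types. The resulting maps have disjoint domains and take values in a common set $[M]$, with $M=e^{nI+o(n)}$. Let the filter agree with these maps, and let it output $0$ if some block is atypical.

There are at most $(L+1)^{kB}=e^{o(n)}$ sequences of types. By (3) and the triangle inequality, the restriction $\nu_\sigma$ of $P_{Z|\sigma}$ to $[M]$ satisfies $\|\nu_\sigma\|_\alpha^p\le e^{-n\kappa+o(n)}$, uniformly in $\sigma$. Choose $Q_Z(0)=1/2$ and $Q_Z(z)=1/(2M)$ otherwise. Then

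$$\mathcal L_\alpha\le\max_\sigma\,p\log\big(2^{1/p}+(2M)^{1/p}\|\nu_\sigma\|_\alpha\big)\le n(I-\kappa)+o(n)\le n\epsilon+o(n).$$

Under the reference law, all blocks are typical with probability at least $1-2kBe^{-2\sqrt L}$. Given their types, $Y^n$ is uniform on the product of the type classes. The bound on $|f^{-1}(z)|$ then shows that each output has conditional probability at most $e^{-nI+o(n)}$. Therefore $H(Z)\ge nI-o(n)$.

For $\alpha=\infty$ we have $h_\infty=-E\log\max_xW(Y|x)=J(Y;Y)$. Property 2 gives $\Gamma_\infty(\epsilon)\le h_\infty+\epsilon$, so the minimum is $\Gamma_\infty(\epsilon)$. Its value at zero is $g_0$ by Property 3.

**Randomized achievability.** Let $\alpha<\infty$. Attach to each observation an independent uniform symbol $S$ of entropy $\rho\ge H(Y)/(p-1)$, and consider the pair $(X,(Y,S))$. For this pair, $V=(Y,S)$ has $I=H(Y)+\rho\le p\rho\le pJ$. The objective defining $h_\alpha$ increases by

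$$H_Q(S|X,Y)+p\big(\rho-H_Q(S|X,Y)\big)\ge\rho .$$

The deterministic result therefore gives filters of $(Y^n,S^n)$ with leakage rate at most $\epsilon$ and output entropy rate at least $\rho+\min\{h_\alpha+\epsilon,H(Y)\}$. Regard $S^n$ as the filter's own randomness. The original policies are among those of the enlarged model, and $I(Y^n;Z)\ge H(Z)-n\rho$. ∎

**Remark 1.** By compactness, $\tilde G_\alpha(0)$ decreases to $g_0$ as $\alpha\to\infty$. If $W$ has positive entries and linearly independent rows, then $\tilde G_\alpha(0)\to H(Y|X)$ as $\alpha\downarrow1$. Indeed, $V=Y$ becomes feasible in $\Gamma_\alpha(0)$, and the growing penalty in $h_\alpha$ forces $Q_{XY}\to P_{XY}$. For such channels, one formula joins the privacy amplification rate to the perfect-privacy rate.

**Example 1.** Let $X$ be a uniform bit and $W$ a binary symmetric channel with crossover probability $\delta\in(0,1/2)$. Put $\lambda=-\log_2(1-\delta)$. We claim that $\Delta(q)\le\lambda D(q\|P_Y)$. By symmetry, and since $\Delta=0$ on $\mathcal W$, it suffices to take $q=(1-s,s)$ with $s\le\delta$. There, $\lambda D(q\|P_Y)-\Delta(q)$ equals $(1-\lambda)H(q)$ plus an affine function. It is therefore concave, and it is zero at $s=0$ and nonnegative at $s=\delta$.

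Hence $J\le\lambda I$, with equality for erasure channels. The variational formula and symmetry give $h_\alpha=H_\alpha(W_0)$. So

$$\tilde G_\alpha(0)=\begin{cases}H_\alpha(W_0),&1<\alpha\le\alpha^*,\\0,&\alpha>\alpha^*,\end{cases}\qquad\alpha^*=\frac1{\log_2(2-2\delta)} .$$

The two behaviors seen in [1], positive rate and zero rate for a binary pair, both occur here. They are separated by a sharp threshold in the order of the leakage.

## IV. Perfect Privacy with Deterministic Filters

Theorem 1 attains $g_0$ deterministically with leakage $o(n)$. We now remove the leakage entirely, assuming that $w_0:=\min_{x,y}W(y|x)>0$.

**Definition 3.** A *sequential filter* consists of a stopping time $\tau$ of the observations, almost surely finite under every policy, and a function $Z=f(Y^\tau)$. It uses no other randomness. It *generates* $\mu$ if $Z$ has law $\mu$ under every policy.

Such a filter reveals nothing about the policy. Let $g_*$ be the infimum of $g_0(X;Y)$ over all positive priors $P_X$, with $W$ fixed.

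**Theorem 2.** *Let $W$ have positive entries. If $g_0=0$, only point masses can be generated. If $g_0>0$, then $g_*>0$, and there is a constant $c$, depending only on $P_{XY}$, such that every distribution $\mu$ on a finite set satisfies*

$$\frac{H(\mu)}{g_0}\le\inf E[\tau]\le\frac{H(\mu)}{g_0}+c,\qquad\frac{H(\mu)}{g_*}\le\inf\sup_\sigma E_\sigma[\tau]\le\frac{H(\mu)}{g_*}+c .$$

*The infima are over sequential filters generating $\mu$, and $E$ refers to the reference law.*

As in [12], the construction maintains a distribution on the outputs that is a martingale under every policy. Its main update follows the idea of posterior matching with a random shift [24].

*Proof.* **Converse.** Suppose that a filter generates $\mu$. Every finite string has positive probability, and a policy can be changed after that string alone. Hence the law of $Z$ given $Y^t=y^t$ is the same under all policies, and thus also under the reference law.

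For fixed $y^{t-1}$, the channel from $Y_t$ to $Z$ therefore has the same output law under every $W_x$. It is feasible for $g_0$, and it is trivial if the filter has already stopped. So

$$I(Y_t;Z|Y^{t-1})\le g_0\Pr\{\tau\ge t\}.$$

The left sides sum to $H(\mu)$. This proves the first lower bound and the claim for $g_0=0$. Since $E[\tau]\le\sup_\sigma E_\sigma[\tau]$ for every prior, the second lower bound follows as well.

**Achievability.** Let $V$ be finite-valued and independent of $X$, with $X\to Y\to V$ and $I(Y;V)>0$. Write

$$\pi=P_V,\qquad r_v=\frac{P_{V|Y}(v|\cdot)}{\pi(v)},\qquad I_x=\sum_v\pi(v)E_x[r_v\log r_v].$$

Then $E_xr_v=1$, $\sum_v\pi(v)r_v\equiv1$, and $\sum_xP_X(x)I_x=I(Y;V)$. Some $r_{v_0}$ is not constant, so $I_x>0$ for every $x$. Put

$$b=\frac{\pi(v_0)}2,\qquad\eta=\min_x\operatorname{Var}_x(r_{v_0})>0,\qquad d=\max_{x,v}E_x[r_v\log r_v],\qquad\beta=\frac{d|\mathcal V|}{\eta b}.$$

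The state of the filter is a distribution $\xi$, initially $\mu$. The filter stops when $\xi$ is a point mass, and outputs that point. We track the concave potential $\Psi(\xi)=H(\xi)-\beta\|\xi\|_2^2$.

*Regular steps.* Suppose that no test, as defined below, is running and that every atom of $\xi$ is smaller than $b$. Partition a circle of length one into arcs of lengths $\xi(z)$. Overlay a second partition into arcs of lengths $\pi(v)$, rotated by $\omega$. Let $a(z,v)$ be the fraction of arc $z$ that lies in arc $v$, and let $\rho_z=\sum_va(z,v)r_v$. On observing $y$, update the state to

$$\xi'(z)=\xi(z)\rho_z(y).$$

This is a distribution, and $E_x\xi'=\xi$ for every $x$.

Let $S$ be the total length of the $z$-arcs cut by an endpoint of a $v$-arc. Let $U$ be the sum of $\xi(z)^2$ over the $z$-arcs contained in arc $v_0$. Since $E_x[\rho_z\log\rho_z]\ge0$ for all $z$,

$$\begin{aligned}
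H(\xi)-E_xH(\xi')&=\sum_z\xi(z)E_x[\rho_z\log\rho_z]\ge I_x-dS,\\
E_x\|\xi'\|_2^2-\|\xi\|_2^2&=\sum_z\xi(z)^2\operatorname{Var}_x(\rho_z)\ge\eta U .
\end{aligned}$$

For uniform $\omega$, the mean of $S$ is at most $|\mathcal V|\,\|\xi\|_2^2$, and the mean of $U$ is at least $b\|\xi\|_2^2$. Some rotation therefore has $\beta\eta U\ge dS$. The filter uses such a rotation, which depends only on $\xi$. We obtain

$$\Psi(\xi)-E_x\Psi(\xi')\ge I_x\quad\text{for every }x.\tag{6}$$

*Tests.* If no test is running and some $z^*$ has mass $a\in[b,1)$, the filter starts a test of $z^*$. Let $\psi=r_{v_0}-1$, which has mean zero under every $W_x$ and takes both signs. On observing $y$, replace $a$ by $a+\zeta\psi(y)$, where $\zeta$ is the largest number for which all $k$ possible results lie in $[0,1]$. Rescale the other masses proportionally. The test continues until $a\in\{0,1\}$.

Again $E_x\xi'=\xi$, so $E_x\Psi(\xi')\le\Psi(\xi)$. By the choice of $\zeta$, each step ends the test with probability at least $w_0$. By the martingale property, a test ends at $a=1$, and so stops the filter, with probability at least $b$. The expected total number of test steps is thus at most $1/(w_0b)$.

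Now sum (6), using $\Psi\ge-\beta$ and $I_x\le d$. For every policy,

$$E_\sigma\sum_{t\le\tau}I_{X_t}\le H(\mu)+\beta+\frac d{w_0b}.\tag{7}$$

In particular $E_\sigma[\tau]<\infty$. The state is a bounded martingale that ends at the point mass on $Z$, so $Z$ has law $\mu$.

Under the reference law, $X_t$ is independent of $\{\tau\ge t\}$, so the left side of (7) averages to $I(Y;V)E[\tau]$. A channel attaining $g_0$ gives the first upper bound.

For the second, note that the channels with $V$ independent of $X$ correspond to distributions on the polytope $\{r\ge0:E_xr=1\ \forall x\}$ whose mean is the constant function $1$. By Carathéodory's theorem, their vectors $(I_x)_x$ form a compact convex set. The minimax theorem gives $\max_V\min_xI_x=g_*$, which is positive by the above. Apply (7) to a maximizer. ∎

## V. A Version without a Reference Law

We finally ask for an output of high entropy under *every* policy. This is the condensing problem for the generalized Santha–Vazirani source whose dice are the rows of $W$. Zero entries are allowed again. Define

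$$H_\alpha^*:=\min_xH_\alpha(W_x),\qquad\Phi(R):=\inf_Q\ \max_{P_{V|Y}:\,I(Y;V)\le R}J(Y;V),$$

where $Y\sim Q$ and $Q$ ranges over all distributions on $\mathcal Y$. The quantity $H^*_\infty$ is the min-entropy that appears in [1, Theorem 2].

**Theorem 3.** *For every $R\ge0$ and $\alpha\in(1,\infty]$,*

$$\lim_{n\to\infty}\frac1n\max_{f:\mathcal Y^n\to[\lfloor e^{nR}\rfloor]}\ \min_\sigma H_\alpha(P_{f(Y^n)|\sigma})=\min\{R,\ H_\alpha^*,\ p\,\Phi(R)\}.$$

*For each $R$, one sequence of maps attains the limit for all $\alpha$ simultaneously.*

*Proof.* The bound $R$ is immediate, and constant policies give the bound $H_\alpha^*$. Next, $H_\alpha(P)\le-p\log\max_zP(z)$. For any $Q$, Lemma 1 therefore gives a pair $(Y,V)$ with $I(Y;V)\le R$ and

$$\min_\sigma H_\alpha(P_{Z|\sigma})\le-p\log\max_zm(z)\le-pE\log m(Z)\le npJ(Y;V).$$

This proves the converse.

Let $\kappa$ be the claimed limit, and take $L=B=\sqrt n$ as before. For *every* type $Q$ of length $L$, Property 2 provides a channel with $|\mathcal V|\le k+1$ and

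$$I(Y;V)=\min\{R,H(Q)\},\qquad J(Y;V)\ge\Phi(R).$$

Indeed, time sharing a maximizer with $V=Y$ raises $I$ to this value without lowering $J$. Round to a joint type and take the sets of Lemma 3, whose density we call $\theta_Q$.

We check (a)–(c) with $\gamma=e^{-L\kappa+o(L)}\le1$, uniformly in $Q$. Condition (a) follows from Lemma 3. Condition (c) holds because every policy has $\|P_\sigma\|_\alpha^p\le e^{-LH_\alpha^*}$ on $\mathcal Y^L$. If $R\le H(Q)$, then $\theta_Q=e^{-LR+o(L)}$, which gives (b). Otherwise $\theta_Q|T_Q|=e^{o(L)}$, and (b) follows from Hölder's inequality $P_\sigma(T_Q)^p\le|T_Q|\,\|P_\sigma\|_\alpha^p$.

Apply Lemma 2 to all $e^{o(n)}$ sequences of types. This defines a map on all of $\mathcal Y^n$, with at most $e^{nR+o(n)}$ values, such that $\|P_{Z|\sigma}\|_\alpha^p\le e^{-n\kappa+o(n)}$ for every policy. Merging values in groups of size at most $g$ lowers $H_\alpha$ by at most $\log g$. So the range can be reduced to $\lfloor e^{nR}\rfloor$ values at a cost of $o(n)$. No choice in the construction depends on $\alpha$. ∎

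**Example 2.** The channel of Example 1 gives the classical Santha–Vazirani source. For $R\le\log2$ we have $\Phi(R)=\lambda R$. The uniform $Q$ gives the upper bound, and revealing $Y$ with probability $R/\log2$ gives the lower bound. The limit in Theorem 3 is thus $\min\{R,H_\alpha(W_0),p\lambda R\}$. At $\alpha=\infty$ this recovers, asymptotically, the impossibility of raising the min-entropy rate. A linear-length output of asymptotically full Rényi entropy rate exists exactly when $\alpha\le\alpha^*$.

Under the assumptions of Theorem 2, an entropy deficit of $o(n)$ can be reduced to $o(1)$.

**Corollary 1.** *Let $W$ have positive entries, and let $g_0>0$ and $1<\alpha<\infty$. There are maps $f_n:\mathcal Y^n\to[M_n]$ with*

$$\frac1n\log M_n\to R,\qquad\max_\sigma D_\alpha\big(P_{f_n(Y^n)|\sigma}\,\|\,\mathrm{Unif}[M_n]\big)\to0$$

*if and only if $R\le\min\{H_\alpha^*,p\,\Phi(R)\}$.*

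*Proof.* The divergence equals $\log M_n-H_\alpha$. Necessity follows from Theorem 3 and the merging bound in its proof.

For sufficiency, apply Theorem 3 to the first $n-\ell$ observations. Choose $\ell=o(n)$ so that $\ell\to\infty$ and the entropy deficit is $o(\ell)$. The output density $\varphi$ with respect to the uniform law then has $\|\varphi\|_{L^\alpha}\le e^{o(\ell)}$ under every policy.

On the last $\ell$ observations, run successive tests from Section IV, each started at $a=1/2$. Without a time limit they would give independent fair bits, conditionally on the earlier observations. By the Chernoff bound, the first $j=\lfloor w_0\ell/16\rfloor$ tests finish in time except with probability at most $e^{-w_0\ell/8}\le4^{-j}$. Use a fixed string if they do not. Every $j$-bit seed then has conditional probability at most $(1+2^{-j})2^{-j}$.

There are constants $d_0$ and $\lambda_0<1$ such that every finite set carries a $2^{d_0}$-regular multigraph whose walk operator $K$ has $L^2$ norm at most $\lambda_0$ on mean-zero functions [25]. Start at the condensed output, use the seed to walk $s=\lfloor j/d_0\rfloor$ steps, and output the endpoint. Its density is at most $(1+2^{-j})K^s\varphi$.

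The operator $K^s$ minus the averaging operator has norm at most $\lambda_0^s$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. The Riesz–Thorin theorem gives

$$\|K^s\varphi-1\|_{L^\alpha}\le2\lambda_0^{2s/\max\{\alpha,p\}}e^{o(\ell)}\to0,$$

uniformly over policies. ∎

## VI. Conclusion

For secrets that react to past observations, we determined the tradeoff between utility and the rate of maximal $\alpha$-leakage, for all finite alphabets and all $\alpha>1$. The perfect-privacy value $g_0$ is the capacity at zero rate of maximal leakage. For channels with positive entries, it is also the optimal rate at which a deterministic sequential filter generates randomness that is exactly independent of the policy. Two questions remain open. Our block filters come from a random construction, and we do not know whether efficiently computable ones attain the same rates. We also do not know the optimal rate of exact generation when the channel has zero entries.
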